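\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[scale=0.75]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\newtheorem{teo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{ex}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1 STEP}\quad}

\title{Central limit theorem over non-linear functionals of empirical measures: sharp conditions on the regularity and on the dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Introduction}

Let $\mu_N=\frac1N\sum_{i=1}^N\delta_{X_i}$ be the empirical measure of a random sequence, let $\mu$ be its limit, and let $U$ be a real functional of probability measures. Our subject is the asymptotic normality of
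\begin{equation}\label{purpose}
\sqrt N\,\big(U(\mu_N)-U(\mu)\big).
\end{equation}

The question goes back to von Mises \cite{vM}. A classical answer combines a uniform central limit theorem over a class of functions with Fr\'echet differentiability of $U$ for the associated norm. See Dudley \cite{Dudley} for i.i.d.\ samples, and Bertail and Cl\'emen\c{c}on \cite{BC} and Cio{\l}ek \cite{Ciolek} for Harris chains. Polynomial functionals of dependent data can instead be treated by the Hoeffding decomposition \cite{Yoshihara,FMPV,Giraudo}.

For i.i.d.\ vectors in $\R^d$, Jourdain and Tse \cite{JT} gave conditions bearing only on the linear functional derivatives of $U$. Flenghi and Jourdain \cite{FJ} carried this approach over to independent non-equidistributed vectors and to Markov chains, and theirs is the work closest to ours. Besides a growth bound on the derivative $\frac{\delta U}{\delta m}(m,x)$, they rely on three assumptions:
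\begin{itemize}
\item the derivative is continuous at $m=\mu$ for a Wasserstein distance, uniformly in $x$ up to a weight;
\item it is H\"older continuous in $m$ for a weighted total variation norm, with exponent $\alpha>\frac12$;
\item in the Markov case, the chain satisfies a Lyapunov condition that makes it geometrically ergodic.
\end{itemize}
We remove the first assumption and replace the other two by optimal ones.

Concerning the functional, we show that \emph{uniform continuity} of the derivative in total variation, with no rate and no Wasserstein continuity, already gives
\begin{equation}\label{expansion}
U(\mu_N)=U(\mu)+b_N+\int\frac{\delta U}{\delta m}(\mu,x)\,(\mu_N-\mu)(dx)+o_\PP(N^{-1/2})
\end{equation}
for a deterministic sequence $b_N\to0$. If the derivative has modulus of continuity $\omega$, then $b_N=O(\omega(1/N))$, and this order is attained for every concave $\omega$. Thus every exponent $\alpha>0$ yields Gaussian fluctuations, and the centering $U(\mu)$ is correct for the whole class exactly when $\omega(t)=o(\sqrt t)$.

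Concerning the dependence, let the derivative be dominated by a weight $w\geq1$. We prove that a stationary Markov chain with kernel $P$ satisfies the central limit theorem for \eqref{purpose} over this class of functionals \emph{if and only if}
\[
\int w(x)\,\sup_{n\ge1}\Big\|\sum_{k=1}^n\big(P^k(x,\cdot)-\mu\big)\Big\|_w\,\mu(dx)<\infty ,
\]
where $\|\cdot\|_w$ is the total variation norm with weight $w$. This allows periodic chains and polynomial rates of convergence. It follows that, for a positive Harris chain, the non-linear theorem holds as soon as the linear one holds for all functions dominated by $w$. Finally, when $\omega(t)=o(\sqrt t)$ we dispense with the Markov property and cover, for instance, absolutely regular sequences under the $\beta$-mixing form of the condition of Doukhan, Massart and Rio \cite{DMR}. The state space is any standard Borel space.

It may be surprising that total variation is enough, since $\mu_N$ is typically singular with respect to $\mu$. The reason is that the derivative at $x$ is, uniformly in $m$, close to a difference quotient of $U$ in the direction $\delta_x$. This quotient is again a functional of the same class, so it obeys a law of large numbers. The derivative therefore converges along the empirical measures, even when it is discontinuous for the Wasserstein distance (Lemma \ref{lln}).

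Several of our tools come from earlier work. The interpolation that inserts the observations one at a time is that of \cite{JT,FJ}. Hypothesis \textbf{X2} below is a measure-valued analogue of the criterion of Dedecker and Rio \cite{DR}, and we adapt their telescoping form of Lindeberg's method. Applying the Efron--Stein method \cite{ES} to the remainder of a linearization is an idea of del Barrio and Loubes \cite{dBL}, and localization by Lipschitz extension is used by Combes \cite{Combes}. For linear functionals of ergodic chains, the characterization of the central limit theorem by the second moment of regeneration cycles is due to Chen \cite{Chen} and to Bednorz, {\L}atuszy\'nski and Lata{\l}a \cite{BLL}.

Section 1 contains the statements, each preceded by the notions it requires, together with examples. Section 2 contains the proofs.

\section{Main Results}

\subsection{Independent Non-Equidistributed Random Variables}

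\subsubsection{Weighted total variation and the linear functional derivative}

Let $E$ be a standard Borel space and let $w:E\to[1,\infty)$ be measurable. We write $m(g)=\int g\,dm$. For a signed measure $\tau$ and a function $v\ge1$ we set $\|\tau\|_v=|\tau|(v)$. Let $\cP$ be the set of probability measures $m$ with $m(w^2)<\infty$. It is a standard Borel space for the $\sigma$-field generated by the evaluation maps. All functionals $U:\cP\to\R$ are assumed measurable.

Fix $\mu\in\cP$. By a \emph{neighbourhood} of $\mu$ we mean a set
\[
B=\{m\in\cP:\ |m(\varphi)-\mu(\varphi)|<r\ \text{ for all }\varphi\in\mathcal T\},
\]
where $r>0$ and $\mathcal T$ is a finite family of measurable functions with $|\varphi|\le w^2$. Such a set is convex.

\begin{definition}
A measurable function $D(m,\cdot)=\frac{\delta U}{\delta m}(m,\cdot)$, bounded by a multiple of $w^2$, is a linear functional derivative of $U$ at $m$ if
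\[
\frac{d}{d\epsilon}\Big|_{\epsilon=0^+}U\big(m+\epsilon(\nu-m)\big)=(\nu-m)\big(D(m,\cdot)\big)\qquad\text{for all }\nu\in\cP .
\]
\end{definition}

A \emph{modulus} is a nonnegative nondecreasing function that tends to $0$ at $0$. We use the following hypotheses.
\begin{description}
\item[D1] $U$ has a linear functional derivative on a neighbourhood $B$ of $\mu$, and $|D(m,x)|\le Cw(x)$ on $B\times E$ for some $C<\infty$.
\item[D2] There is a modulus $\theta$ such that, for all $m,m'\in B$ and $x\in E$,
\[
|D(m',x)-D(m,x)|\le\theta\big(\|m'-m\|_{w^2}\big)\,w(x)^2 .
\]
\end{description}
The next two are quantitative forms of \textbf{D2} and involve a modulus $\omega$. They are required for all $x\in E$ and all $m,m'\in B$ such that $m'-m=t(\rho-\rho')$ with $t\in(0,1]$ and $\rho,\rho'\in\cP$.
\begin{description}
\item[D3] $|D(m',x)-D(m,x)|\le\omega(t)\big(w(x)^2+(\rho+\rho')(w^2)\big)$.
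\item[D4] $|D(m',x)-D(m,x)|\le\omega(t)\,w(x)\sqrt{(\rho+\rho')(w^2)}$.
\end{description}
Clearly \textbf{D4} implies \textbf{D3}. Under \textbf{D1}, \textbf{D3} implies \textbf{D2}. Indeed, if $\|m'-m\|_{w^2}\le t\le1$, complete $(m'-m)^\pm/t$ to probability measures $\rho,\rho'$ by adding the same multiple of $\mu$. Then $(\rho+\rho')(w^2)\le1+2\mu(w^2)$. For $w=1$, all three hypotheses express uniform continuity in total variation.

Under \textbf{D1}, for $m,m'\in B$, the map $s\mapsto U(m+s(m'-m))$ is differentiable on $[0,1]$ with bounded derivative. As in \cite[Theorem 2.3]{JT}, this gives
\begin{equation}\label{ftc}
U(m')-U(m)=\int_0^1(m'-m)\big(D(m+s(m'-m),\cdot)\big)\,ds .
\end{equation}
Throughout the paper we write
\[
f=D(\mu,\cdot).
\]

\begin{remark}\label{compare}
The setting of \cite{FJ} is $E=\R^d$ and $w(x)=1+|x|^{\ell/2}$. The topology of the Wasserstein distance $W_\ell$ is generated by the integrals of $|x|^\ell$ and of the bounded continuous functions. Hence every $W_\ell$-ball centered at $\mu$ contains a neighbourhood in our sense, and hypotheses RU1--RU2 of \cite{FJ} imply \textbf{D1}. With $\tau=m'-m$ and $\alpha\in(\frac12,1]$, the H\"older hypotheses of \cite{FJ} bound $|D(m',x)-D(m,x)|$ by a multiple of
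\[
w(x)^2\|\tau\|_1^\alpha+w(x)^{2(1-\alpha)}\|\tau\|_{w^2}^\alpha\quad\text{(RU5)},\qquad\quad w(x)\|\tau\|_{w^{1/\alpha}}^\alpha\quad\text{(RU6)}.
\]
Since $|\tau|\le t(\rho+\rho')$, RU5 implies \textbf{D3} by Young's inequality and RU6 implies \textbf{D4} by Jensen's inequality, both with $\omega(t)=Ct^\alpha$. We have no counterpart to RU3 (Wasserstein continuity of $D$ at $\mu$) or to RU4 ($\mu$-almost everywhere continuity of $f$).
\end{remark}

\subsubsection{Statement of the theorem}

Let $X_i$ have law $\nu_i\in\cP$ and put $\bar\nu_N=\frac1N\sum_{i=1}^N\nu_i$. Our assumption on the marginals is
\begin{description}
\item[X1] $\|\bar\nu_N-\mu\|_{w^2}\to0$.
\end{description}

\begin{teo}[CLT for independent random variables]\label{indep}
Let the $X_i$ be independent, and assume \textbf{X1}, \textbf{D1} and \textbf{D2}. There is a deterministic sequence $b_N\to0$ such that
\[
U(\mu_N)=U(\bar\nu_N)+b_N+(\mu_N-\bar\nu_N)(f)+o_\PP(N^{-1/2}).
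\]
Under \textbf{D3} one can take $b_N=O(\omega(1/N))$, and therefore $b_N=0$ if $\omega(t)=o(\sqrt t)$.

Suppose in addition that $\|\sqrt N(\bar\nu_N-\mu)-\sigma\|_{w^2}\to0$ for a signed measure $\sigma$, and that $\frac1N\sum_{i=1}^N\nu_i(f)^2\to v$. Then \eqref{expansion} holds and
\[
\sqrt N\big(U(\mu_N)-U(\mu)-b_N\big)\overset{d}{\Longrightarrow}\mathcal N\big(\sigma(f),\,\mu(f^2)-v\big).
\]
\end{teo}

\begin{remark}
In \cite{FJ}, $\Lambda_N=\frac1N\sum_{i\le N}\nu_i\otimes\nu_i$ is assumed to converge in $W_\ell$ to a measure $\Lambda$ whose marginals equal $\mu$. Together with \textbf{X1}, this gives $v=\Lambda(f\otimes f)$ without any continuity of $f$. Indeed, for $g$ bounded and continuous,
\[
|\Lambda_N(f\otimes f)-\Lambda_N(g\otimes g)|\le\|f-g\|_{L^2(\bar\nu_N)}\big(\|f\|_{L^2(\bar\nu_N)}+\|g\|_{L^2(\bar\nu_N)}\big).
\]
The same holds for $\Lambda$ and $\mu$, the norms converge by \textbf{X1}, and such $g$ are dense in $L^2(\mu)$. So Theorem 2 of \cite{FJ} remains true without RU3, RU4 and its tail assumption TX.
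\end{remark}

The bound on $b_N$ cannot be improved, even for i.i.d.\ samples.

\begin{ex}\label{sharp}
Let $\omega$ be a concave modulus with $\omega(0)=0$, let $\Phi(t)=\int_0^t\omega(s)\,ds$, and set
\[
U(m)=\sum_{x\in E}\Phi\big(m(\{x\})\big).
\]
By dominated convergence, $D(m,x)=\omega(m(\{x\}))$. Since $\omega$ is subadditive, \textbf{D1} and \textbf{D4} hold. Let the $X_i$ be i.i.d.\ with an atomless law $\mu$. Then $U(\mu)=0$, $f=0$, and almost surely
\[
\tfrac12\,\omega(1/N)\le U(\mu_N)=N\Phi(1/N)\le\omega(1/N).
\]
Hence $b_N=0$ is admissible if and only if $\omega(t)=o(\sqrt t)$.

On $\R^d$ this functional also satisfies RU3 and RU4, because $\sup_xm(\{x\})\to0$ when $m$ tends weakly to $\mu$. The choice $\omega(t)=\sqrt t$ then shows that both central limit theorems of \cite{FJ} fail for $\alpha=\frac12$. The same power sum, of exponent $3/2$, is known to be critical for plug-in estimation on large alphabets \cite{JVHW}.
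\end{ex}

\subsection{Markov Chains}

\subsubsection{Harris chains and regeneration}\label{regen}

Let $(X_i)_{i\ge1}$ be a Markov chain with kernel $P$ and invariant probability measure $\mu\in\cP$. We write $\PP_\nu$ when $X_1$ has law $\nu$, and we set
\[
H(x)=\sup_{n\ge1}\Big\|\sum_{k=1}^n\big(P^k(x,\cdot)-\mu\big)\Big\|_w\in[0,\infty].
\]
The chain is \emph{positive Harris} if, from every starting point, it almost surely visits each set of positive $\mu$-measure infinitely often.

We recall the standard regenerative construction for such a chain; see \cite[Chapter 5]{MT} and \cite[Sections VI.1 and VII.3]{Asmussen}. There are a set $A$ with $\mu(A)>0$, an integer $p\ge1$, a number $\epsilon_0\in(0,1]$ and a probability measure $\pi$ such that $P^p(x,\cdot)\ge\epsilon_0\pi$ for $x\in A$. Run the chain until it is in $A$, say at time $k$, and toss a coin with success probability $\epsilon_0$. Draw $X_{k+p}$ from $\pi$ after a success and from the residual law after a failure. Fill in $X_{k+1},\dots,X_{k+p-1}$ from their conditional law given the two endpoints, and resume at time $k+p$. A success at time $k$ ends a cycle at time $k+p-1$.

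Let $T_0<T_1<\cdots$ be the ends of the cycles, so that $T_j-T_{j-1}\ge p$. For $j\ge1$ put
\[
\tau_j=T_j-T_{j-1},\qquad\eta_j=\sum_{T_{j-1}<i\le T_j}\delta_{X_i}.
\]
The following facts hold for every initial law.
\begin{description}
\item[R1] The process after $T_j$, together with its division into cycles, is distributed as the one started from $\pi$. It is independent of $(T_0,\dots,T_j,X_1,\dots,X_{T_j-p+1})$. In particular the cycles form a stationary one-dependent sequence whose law does not depend on the initial law. Their lengths are i.i.d., and so are the cycles deprived of their last $p-1$ points.
\item[R2] The mean $c=\E\tau_1$ is finite. For measurable $\Psi\ge0$,
\[
\E\sum_{T_0<k\le T_1}\Psi(X_k,X_{k+1},\dots)=c\,\E_\mu\Psi(X_1,X_2,\dots).
\]
In particular $\E\eta_1=c\mu$.
\item[R3] $\eta_1(A)$ is at most $p$ times the number of tosses in the cycle, which is geometrically distributed.
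\end{description}
Here \emph{one-dependent} means that $(\eta_i)_{i\le j}$ and $(\eta_i)_{i\ge j+2}$ are independent for every $j$.

\subsubsection{Statement of the theorems}

\begin{teo}[CLT for Markov chains]\label{markov}
Let the chain be positive Harris with $\mu(wH)<\infty$, and assume \textbf{D1} and \textbf{D2}. There is a deterministic sequence $b_N\to0$ such that, for every initial law, \eqref{expansion} holds and
\[
\sqrt N\big(U(\mu_N)-U(\mu)-b_N\big)\overset{d}{\Longrightarrow}\mathcal N\big(0,s^2(f)\big).
\]
Here $s^2(f)=c^{-1}\E(Z_1^2+2Z_1Z_2)$, with $Z_j=\eta_j(f-\mu(f))$, is the variance of the limit law of $\sqrt N(\mu_N-\mu)(f)$.

Under \textbf{D4} one can take $b_N=O(\omega(1/N))$, and therefore $b_N=0$ if $\omega(t)=o(\sqrt t)$.
\end{teo}

The condition on the chain is also necessary. No irreducibility is assumed in the next statement.

\begin{teo}[Characterization]\label{iff}
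For a stationary Markov chain with marginal $\mu\in\cP$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\mu(wH)<\infty$.
\item The sequence \eqref{purpose} converges in distribution to a centered, possibly degenerate, Gaussian law for every $U$ satisfying \textbf{D1} and \textbf{D4} with $\omega(t)=o(\sqrt t)$.
\item The sequence \eqref{purpose} is tight for every $U(m)=\iint h(x,y)\,m(dx)\,m(dy)$ with $h$ measurable and $|h(x,y)|\le w(x)w(y)$.
\item The chain is positive Harris on an absorbing set of full $\mu$-measure, and $\sqrt N(\mu_N-\mu)(g)$ is tight for every measurable $g$ with $|g|\le w$.
\item The chain is positive Harris on an absorbing set of full $\mu$-measure, and $\E[\eta_1(w)^2]<\infty$.
\end{enumerate}
\end{teo}

\begin{remark}
Hypotheses L1, L2' and L3 of \cite{FJ} provide a finite function $V$ with $\mu(V)<\infty$ and $w\le C(1+\sqrt V)$. By \cite[Proposition 1]{FJ}, they also give $\|P^k(x,\cdot)-\mu\|_w\le C\chi^k(1+\sqrt{V(x)})$ for some $\chi<1$. The chain is then positive Harris and $wH\le C(1+V)$. By Remark \ref{compare}, Theorem \ref{markov} contains Theorem 6 of \cite{FJ} and shows that RU3 is not needed there.

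For $w=1$, condition (v) only asks for $\E\tau_1^2<\infty$. Consider for instance the chain on $\{0,1,\dots\}$ that moves from $k\geq1$ to $k-1$, and from $0$ according to a given law. It is covered exactly when this law has a second moment, whereas geometric ergodicity requires an exponential moment.
\end{remark}

\begin{ex}
Let $U(m)=\int\phi\,dm^{\otimes n}$, where $\phi$ is measurable and $|\phi(x_1,\dots,x_n)|\le\prod_iw(x_i)$. Then \textbf{D1} and \textbf{D4} hold with $\omega(t)=Ct$ on any neighbourhood where $m(w)$ is bounded. In contrast with \cite[Example 3]{FJ}, $\phi$ need not be continuous. Hypothesis RU3 can then fail: take $U(m)=m(S)^2$ with $S\subset\R^d$ countable and dense, and $\mu$ atomless.

For a non-polynomial example, let $k$ be bounded and measurable on $E^2$, put $k_m(x)=\int k(x,y)\,m(dy)$, and let $U(m)=\int F(k_m(x))\,m(dx)$ with $F\in C^1(\R)$. Then
\[
D(m,y)=F(k_m(y))+\int F'(k_m(x))\,k(x,y)\,m(dx).
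\]
Since $F'$ is uniformly continuous on bounded sets, \textbf{D1} and \textbf{D2} hold with $w=1$.
\end{ex}

\subsection{General Dependent Sequences}

Let now $(X_i)_{i\ge1}$ be any sequence with marginals $\nu_i\in\cP$. Let $\cF_k=\sigma(X_1,\dots,X_k)$, with $\cF_0$ trivial. Using regular conditional laws, set
\[
\Gamma_{k,n}=\sum_{j=k+1}^n\big(\PP(X_j\in\cdot\,|\,\cF_k)-\nu_j\big),\qquad H_k=\sup_{n>k}\|\Gamma_{k,n}\|_w,\qquad a_k=\sqrt{w(X_k)^2+\nu_k(w^2)} .
\]
\begin{description}
\item[X2] The sequence $(a_kH_k)_{k\ge1}$ is uniformly integrable.
\end{description}
For independent variables $H_k=0$. For a stationary Markov chain $H_k=H(X_k)$, so that \textbf{X2} means $\mu(wH)<\infty$.

\begin{teo}[Linearization under dependence]\label{general}
Under \textbf{X1}, \textbf{X2}, \textbf{D1} and \textbf{D4},
\[
U(\mu_N)-U(\bar\nu_N)-(\mu_N-\bar\nu_N)(f)=O_\PP\big(\omega(1/N)\big)+o_\PP(N^{-1/2}).
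\]
If the $X_i$ are independent, \textbf{D3} may replace \textbf{D4}.
\end{teo}

\begin{cor}\label{beta}
Let $(X_i)_{i\in\mathbb Z}$ be stationary and ergodic with marginal $\mu\in\cP$. Put
\[
\beta_k=\tfrac12\E\big\|\PP(X_k\in\cdot\,|\,X_i,\,i\le0)-\mu\big\|_1,\qquad Q(u)=\inf\{t\geq0:\mu(w>t)\le u\},
\]
and suppose that $\sum_{k\ge1}\int_0^{\beta_k}Q(u)^2\,du<\infty$. If \textbf{D1} and \textbf{D4} hold with $\omega(t)=o(\sqrt t)$, then
\[
\sqrt N\big(U(\mu_N)-U(\mu)\big)\overset{d}{\Longrightarrow}\mathcal N\Big(0,\sum_{k\in\mathbb Z}\mathrm{Cov}\big(f(X_0),f(X_k)\big)\Big).
\]
\end{cor}

\section{Proof of the Results}

We begin with Theorem \ref{general}, which supplies the bounds on $b_N$. We then show that the non-linear part of $U$ is asymptotically deterministic along one-dependent blocks. The Markov and independent cases follow from these two results. The letter $C$ denotes finite constants that may change from line to line.

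\subsection{Reduction to the Non-Linear Part}

Assume \textbf{D1} and \textbf{D2}. Shrinking $B$, we suppose that $r\le1$ and $w^2\in\mathcal T$. Then $m(w)\le m(w^2)\le K:=\mu(w^2)+1$ on $B$. Define
\[
R(m)=U(m)-U(\mu)-(m-\mu)(f),\qquad m\in\cP,
\]
\[
G(m,x)=D(m,x)-f(x)-m\big(D(m,\cdot)-f\big),\qquad m\in B,
\]
and put $G(m,\cdot)=0$ for $m\notin B$. On $B$, $G$ is a linear functional derivative of $R$, and
\begin{equation}\label{G}
R(\mu)=0,\qquad G(\mu,\cdot)=0,\qquad m(G(m,\cdot))=0,\qquad|G(m,\cdot)|\le Cw .
\end{equation}
For $m\in B$ we have $G(m,x)=\lim_nn\big(R(m+(\delta_x-m)/n)-R(m)\big)$, so $G$ is jointly measurable.

For $m,m'\in B$ and $\Delta=D(m',\cdot)-D(m,\cdot)$,
\[
G(m',\cdot)-G(m,\cdot)=\Delta-m'(\Delta)-(m'-m)\big(D(m,\cdot)-f\big).
\]
Hence $G$ inherits each of \textbf{D2}, \textbf{D3} and \textbf{D4} from $D$, with the moduli $C(\theta(t)+t)$ and $C(\omega(t)+t)$. We call these $\theta$ and $\omega$ again. This does not affect the statements, because $1/N=o(N^{-1/2})$.

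By \eqref{ftc}, $R$ is bounded on $B$ and Lipschitz there for $\|\cdot\|_w$.

\subsection{General Dependent Sequences}

Assume \textbf{X1} and \textbf{X2}. Let $I_N$ be uniform on $\{1,\dots,N\}$ and independent of everything else. The law of $X_{I_N}$ is $\bar\nu_N$, so the variables $w(X_{I_N})^2$ are uniformly integrable by \textbf{X1}. The same holds for their conditional expectations $\nu_{I_N}(w^2)$. Therefore
\begin{equation}\label{ui}
(a_{I_N}^2)_{N\ge1}\quad\text{and}\quad(a_{I_N}H_{I_N})_{N\ge1}\quad\text{are uniformly integrable.}
\end{equation}
As in \cite{JT,FJ}, we go from $m_0=\bar\nu_N$ to $m_N=\mu_N$ through the probability measures
\[
m_k=\frac1N\sum_{j\le k}\delta_{X_j}+\frac1N\sum_{k<j\le N}\nu_j ,
\]
whose dependence on $N$ is left implicit. Note that $\|m_k-m_{k-1}\|_{w^2}\le a_k^2/N$.

We will use one block estimate three times. Fix integers $q\ge1$ and $n\le N$, and put
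\[
t_l=(lq)\wedge n,\qquad\xi_l=\sum_{t_l<j\le t_{l+1}}(\delta_{X_j}-\nu_j),\qquad l\geq0 .
\]
Let $A_l$ be $\cF_{t_l}$-measurable random functions with $|A_l|\le Cw$. Then $|\E(\xi_l(A_l)\,|\,\cF_{t_l})|\le CH_{t_l}$, where $H_0=0$ and $\sup_k\E H_k<\infty$. After subtracting these conditional expectations we are left with martingale differences. Their variances add up to at most $Cq\sum_{j\le N}\E a_j^2\le CqN$. Hence, with $C$ independent of $q$, $n$ and $N$,
\begin{equation}\label{block}
\frac1N\,\E\Big|\sum_l\xi_l(A_l)\Big|\le C\Big(\frac1q+\sqrt{\frac qN}\Big).
\end{equation}

\begin{lemma}\label{lln}
Assume \textbf{X1}, \textbf{X2}, \textbf{D1} and \textbf{D2}, and let $n=n(N)\in\{0,\dots,N\}$ be deterministic. The following limits hold in probability as $N\to\infty$.
\begin{enumerate}[label=(\alph*)]
\item $\max_{k\le N}a_k^2/N\to0$, and $\max_{k\le N}|m_k(\varphi)-\mu(\varphi)|\to0$ for every measurable $\varphi$ with $|\varphi|\le w^2$.
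\item $R(m_n)\to0$ and $U(m_n)\to U(\mu)$.
\item $G(m_n,x)\to0$ for every $x\in E$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may assume $\varphi\ge0$. If $\varphi$ is bounded, \eqref{block} and \textbf{X1} give $\mu_N(\varphi)\to\mu(\varphi)$ in $L^1$. This extends to all $\varphi\le w^2$ by truncation, since $\bar\nu_N((\varphi-L)^+)\to\mu((\varphi-L)^+)$ for each $L$. So the nondecreasing functions
\[
t\mapsto\frac1N\sum_{j\le Nt}\varphi(X_j)\qquad\text{and}\qquad t\mapsto\frac1N\sum_{j\le Nt}\nu_j(\varphi)
\]
converge in probability to $t\mu(\varphi)$ for each $t\in[0,1]$. By monotonicity they converge uniformly. Their difference at $t=k/N$ is $m_k(\varphi)-\bar\nu_N(\varphi)$, which gives the second limit. For $\varphi=w^2$, their largest jumps tend to $0$, which gives the first.

(b) By (a), the event $\Omega_N=\{m_0,\dots,m_N\in B\}$ has probability tending to $1$. For fixed $q$, also $d_N:=q\max_{k\le N}a_k^2/N\to0$ in probability. On $\Omega_N$, apply \eqref{ftc} and \textbf{D2} between $m_{t_l}$ and $m_{t_{l+1}}=m_{t_l}+\xi_l/N$, and sum over $l$:
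\[
|R(m_n)-R(m_0)|\le\frac1N\Big|\sum_l\xi_l\big(G(m_{t_l},\cdot)\big)\Big|+\frac{\theta(d_N)}N\sum_{j\le N}a_j^2 .
\]
The last term tends to $0$ in probability, and $R(m_0)\to0$ by \textbf{X1}. Use \eqref{block}, and let $N\to\infty$ and then $q\to\infty$. This gives $R(m_n)\to0$. By (a), $U(m_n)\to U(\mu)$ follows.

(c) Let $B'$ be defined like $B$, with radius $r/2$. Put $c_x=w(x)^2+K$, so that $\|\delta_x-m\|_{w^2}\le c_x$ on $B$. Fix $0<s\le r/(2c_x)$. Then $m+s(\delta_x-m)\in B$ for all $m\in B'$. The functional
\[
V_s(m)=R\big(m+s(\delta_x-m)\big)-R(m)
\]
has derivative $(1-s)G(m+s(\delta_x-m),\cdot)-G(m,\cdot)$ on $B'$, so it satisfies \textbf{D1} and \textbf{D2}. Part (b), applied to $V_s$ in place of $U$, gives $V_s(m_n)\to V_s(\mu)$ in probability.

By \eqref{G}, $G(m,x)=(\delta_x-m)(G(m,\cdot))$. Thus \eqref{ftc} and \textbf{D2} yield
\[
\big|s^{-1}V_s(m)-G(m,x)\big|\le c_x\,\theta(sc_x),\qquad m\in B'.
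\]
Use this at $m_n$ and at $\mu$. On the event $\{m_n\in B'\}$, whose probability tends to $1$,
\[
|G(m_n,x)|\le s^{-1}|V_s(m_n)-V_s(\mu)|+2c_x\,\theta(sc_x).
\]
Let $N\to\infty$ and then $s\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
The quantity to be estimated is $R(m_N)-R(m_0)$. We take $N$ large enough that $m_0\in B$, and keep the notation $\Omega_N$ and $d_N$.

\step{FIRST} We stop the interpolation just before it leaves $B$. Set $\hat m_k=m_k$ if $m_0,\dots,m_k\in B$, and $\hat m_k=\hat m_{k-1}$ otherwise. Then $\hat m_k$ is $\cF_k$-measurable and belongs to $B$, and $\hat m_k-\hat m_{k-1}$ is either $0$ or $(\delta_{X_k}-\nu_k)/N$. Put
\[
G_k=G(\hat m_k,\cdot),\qquad Y_j=(\delta_{X_j}-\nu_j)(G_{j-1}),\qquad S_k=\sum_{j\le k}Y_j .
\]
By \eqref{ftc} and \textbf{D3}, on $\Omega_N$ we have $|R(m_j)-R(m_{j-1})-Y_j/N|\le3\omega(1/N)a_j^2/N$. Therefore
\begin{equation}\label{first}
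R(m_N)-R(m_0)=\frac{S_N}N+O_\PP\big(\omega(1/N)\big).
\end{equation}

\step{SECOND} We show that
\begin{equation}\label{second}
\epsilon_N:=\frac1N\sum_{j\le N}\E\big(Y_j^2+|Y_j|H_j\big)\longrightarrow0 .
\end{equation}
Let $\gamma_N(x)=\max_{k\le N}\E|G_k(x)|$, which is at most $Cw(x)$. Lemma \ref{lln}(c), applied along a maximizing index, shows that $\gamma_N(x)\to0$ for every $x$. By dominated convergence,
\[
\bar\nu_N(\gamma_N)\le\mu(\gamma_N)+C\|\bar\nu_N-\mu\|_w\longrightarrow0 .
\]
Take the blocks of \eqref{block} with $n=N$. For $t_l<j\le t_{l+1}$, \textbf{D2} gives $|G_{j-1}(X_j)|\le|G_{t_l}(X_j)|+\theta(d_N)a_j^2$. Hence
\[
\frac1N\sum_{j\le N}|Y_j|\le\frac{\theta(d_N)}N\sum_{j\le N}a_j^2+\frac1N\Big|\sum_l\xi_l(|G_{t_l}|)\Big|+\frac1N\sum_l\sum_{t_l<j\le t_{l+1}}\nu_j\big(|G_{t_l}|+|G_{j-1}|\big).
\]
The first term tends to $0$ in probability. The second is controlled by \eqref{block}. The third has expectation at most $2\bar\nu_N(\gamma_N)$. Since $q$ is arbitrary, the left-hand side tends to $0$ in probability, and therefore so does $Y_{I_N}$. As $|Y_j|\le Ca_j$, \eqref{second} follows from \eqref{ui}.

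\step{THIRD} We estimate $S_N$ by means of $\psi(s)=\sqrt{1+s^2}-1$. This function satisfies $\psi(0)=\psi'(0)=0$, $|\psi'|\le1$, $|\psi''|\le1$ and $|s|\le1+\psi(s)$. For $\lambda>0$ let $A_k=\psi'(\lambda S_k)G_k$, so that $A_0=0$. By Taylor's formula,
\[
\psi(\lambda S_N)\le\lambda\sum_{j\le N}(\delta_{X_j}-\nu_j)(A_{j-1})+\frac{\lambda^2}2\sum_{j\le N}Y_j^2 .
\]
Write $A_{j-1}=\sum_{1\le k<j}(A_k-A_{k-1})$, condition the term of index $k$ on $\cF_k$, and sum over $j$ first. This gives
\begin{equation}\label{telescope}
\E\sum_{j\le N}(\delta_{X_j}-\nu_j)(A_{j-1})=\sum_{k=1}^{N-1}\E\,\Gamma_{k,N}(A_k-A_{k-1}).
\end{equation}
For independent variables this vanishes, and \textbf{D4} is not needed. In general, \textbf{D4} gives
\[
|A_k-A_{k-1}|\le\lambda|Y_k|\,|G_k|+|G_k-G_{k-1}|\le\big(C\lambda|Y_k|+\omega(1/N)a_k\big)\,w .
\]
So \eqref{telescope} is at most $C\lambda N\epsilon_N+CN\omega(1/N)$. In both cases,
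\[
\E|S_N|\le\frac{1+\E\psi(\lambda S_N)}\lambda\le\frac1\lambda+C\lambda N\epsilon_N+CN\omega(1/N).
\]
Optimizing in $\lambda$ yields $\E|S_N|\le C\sqrt{N\epsilon_N}+CN\omega(1/N)$. Together with \eqref{first} and \eqref{second}, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{beta}]
Let $\mathcal M_k=\sigma(X_i,\,i\le k)$ and $\tilde H_k=\sum_{j\ge1}\|\PP(X_{k+j}\in\cdot\,|\,\mathcal M_k)-\mu\|_w$. By Berbee's lemma \cite{Berbee}, on an enlarged space there is a variable $X_j^*$ of law $\mu$, independent of $\mathcal M_0$, with $\PP(X_j^*\ne X_j)=\beta_j$. If $X$ has law $\mu$ and $F$ is an event, then $\E[w(X)^21_F]\le\int_0^{\PP(F)}Q^2$. By the Cauchy--Schwarz inequality,
\[
\E[w(X_0)\tilde H_0]\le\sum_{j\ge1}\E\Big[w(X_0)\big(w(X_j)+w(X_j^*)\big)1_{\{X_j\ne X_j^*\}}\Big]\le2\sum_{j\ge1}\int_0^{\beta_j}Q^2<\infty .
\]
The variables $a_k\tilde H_k$ are thus identically distributed and integrable. Since $a_kH_k\le\E(a_k\tilde H_k\,|\,\cF_k)$, \textbf{X2} holds. Theorem \ref{general} reduces the claim to the linear case.

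With $\bar f=f-\mu(f)$, the same bound shows that $\sum_{j\ge1}\bar f(X_0)\E(\bar f(X_j)\,|\,\mathcal M_0)$ converges in $L^1$. By \cite[Theorem 1]{DR}, this condition implies the central limit theorem, with the stated variance, for the centered, square integrable, stationary and ergodic sequence $(\bar f(X_j))$.
\end{proof}

\subsection{One-Dependent Blocks}

Assume \textbf{D1} and \textbf{D2}. Let $\rho\ne0$ and $\zeta$ be nonnegative measures that integrate $w^2$, and write $[\rho]=\rho/\rho(E)$. We have
\[
[\rho+\zeta]-[\rho]=\frac{\zeta-\zeta(E)[\rho]}{(\rho+\zeta)(E)}=\frac{\zeta-\zeta(E)[\rho+\zeta]}{\rho(E)} .
\]
Hence, for $v\in\{w,w^2\}$,
\begin{equation}\label{move}
\big\|[\rho+\zeta]-[\rho]\big\|_v\le\frac{\zeta(v)}{\rho(E)}\Big(1+\min\big\{[\rho](v),[\rho+\zeta](v)\big\}\Big).
\end{equation}

For $\delta>0$ let $e_\delta=\min(2Cw,\theta(\delta)w^2)$, with $C$ as in \eqref{G}. By dominated convergence, $\mu(e_\delta)\to0$ as $\delta\to0$. Suppose that $[\rho]$, $[\rho+\zeta]$ and $m^\circ$ lie in $B$, and that the first two are within $\delta$ of $m^\circ$ for $\|\cdot\|_{w^2}$. Then
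\begin{equation}\label{freeze}
\big|R([\rho+\zeta])-R([\rho])\big|\le\frac{\zeta\big(|G(m^\circ,\cdot)|+e_\delta\big)}{\rho(E)} .
\end{equation}
Indeed, the path $u\mapsto[\rho+u\zeta]$, $0\le u\le1$, runs along the segment between the two measures. On that segment $|G(m,\cdot)|\le|G(m^\circ,\cdot)|+e_\delta$. Since $m(G(m,\cdot))=0$, the derivative of $R([\rho+u\zeta])$ in $u$ equals $\zeta(G([\rho+u\zeta],\cdot))/(\rho+u\zeta)(E)$, and \eqref{freeze} follows.

\begin{prop}\label{conc}
Let $(\eta_j)_{j\ge1}$ be a one-dependent sequence of nonzero finite sums of Dirac masses, and let $M_n=[\eta_1+\dots+\eta_n]$. Suppose that:
\begin{enumerate}[label=(\arabic*)]
\item the variables $\eta_{I_n}(w)^2$ are uniformly integrable, where $I_n$ is uniform on $\{1,\dots,n\}$ and independent of $(\eta_j)$;
\item the measures $\bar\eta_n=\frac1n\sum_{j\le n}\E\eta_j$ converge for $\|\cdot\|_w$ to $c\mu$, for some constant $c$;
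\item $\PP(M_n\in B')\to1$ for every neighbourhood $B'$ of $\mu$, and $G(M_n,x)\to0$ in probability for every $x$.
\end{enumerate}
Then there are constants $r_n$ such that $\sqrt n\,(R(M_n)-r_n)\to0$ in probability.
\end{prop}

\begin{proof}
\step{FIRST} We extend $R$ outside $B$. The set $B_\infty=\{m\in\cP:m(w)\ge K+1\}$ is at $\|\cdot\|_w$-distance at least $1$ from $B$. So the function $R_0$, equal to $R$ on $B$ and to $0$ on $B_\infty$, is Lipschitz on $B\cup B_\infty$, with some constant $L$. Let $\tilde R$ be the function
\[
m\mapsto\inf_{m'\in B\cup B_\infty}\big(R_0(m')+L\|m-m'\|_w\big),
\]
truncated at $\pm\sup_B|R|$. It is a bounded $L$-Lipschitz extension of $R_0$. Its strict sublevel sets are projections of Borel sets, so it is universally measurable. Since $\PP(M_n\in B)\to1$, it is enough to prove that $n\operatorname{Var}\tilde R(M_n)\to0$ and to take $r_n=\E\tilde R(M_n)$.

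\step{SECOND} Let $n\ge5$ and $j\le n$, and ignore all indices outside $\{1,\dots,n\}$. Put $\zeta_j=\eta_j+\eta_{j+1}$. Define $M^j$ like $M_n$ but without $\eta_j$ and $\eta_{j+1}$, and $M^{j\circ}$ like $M_n$ but without $\eta_{j-1},\dots,\eta_{j+2}$. Let $\Delta_j=\tilde R(M_n)-\tilde R(M^j)$ and $\mathcal G_j=\sigma(\eta_1,\dots,\eta_j)$.

The variable $\tilde R(M^j)$ depends only on $(\eta_i)_{i<j}$ and on $(\eta_i)_{i\ge j+2}$, and the second family is independent of $\mathcal G_j$. Hence $\tilde R(M^j)$ has the same conditional expectation given $\mathcal G_j$ as given $\mathcal G_{j-1}$. The $j$th increment of the Doob martingale of $\tilde R(M_n)$ is therefore $\E(\Delta_j|\mathcal G_j)-\E(\Delta_j|\mathcal G_{j-1})$. It follows that
\begin{equation}\label{ES}
n\operatorname{Var}\tilde R(M_n)\le n\sum_{j\le n}\E\Delta_j^2=\E\big[(n\Delta_{I_n})^2\big].
\end{equation}
We have $\Delta_j=0$ unless $\min\{M_n(w),M^j(w)\}<K+1$. Every block has mass at least $1$, so \eqref{move} gives $n|\Delta_j|\le C\zeta_j(w)$. By (1), the variables $(n\Delta_{I_n})^2$ are uniformly integrable.

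\step{THIRD} It remains to show that $n\Delta_{I_n}\to0$ in probability. By (1) and a union bound, $\max_{j\le n}\eta_j(w)^2/n\to0$ in probability. Moreover $\eta_j(w^2)\le\eta_j(w)^2$. Fix $\delta>0$. By \eqref{move} and (3), with probability tending to $1$ all the measures $M_n$, $M^j$ and $M^{j\circ}$, $j\le n$, lie in $B$ and are within $\delta$ of each other for $\|\cdot\|_{w^2}$.

This has two consequences. First, since $\delta$ is arbitrary, \textbf{D2} and (3) show that $\gamma_n(x):=\max_{j\le n}\E|G(M^{j\circ},x)|$ tends to $0$ for every $x$. Also $\gamma_n\le Cw$. Second, \eqref{freeze} shows that with probability tending to $1$,
\[
n|\Delta_j|\le2\,\zeta_j\big(|G(M^{j\circ},\cdot)|+e_\delta\big)\qquad\text{for all }j\le n .
\]
By one-dependence, $\zeta_j$ is independent of $M^{j\circ}$. So the right-hand side, at $j=I_n$, has expectation at most $4\bar\eta_n(\gamma_n+e_\delta)$. By (2), this tends to $4c\mu(e_\delta)$. Letting $\delta\to0$ gives $n\Delta_{I_n}\to0$ in probability, and hence \eqref{ES} tends to $0$.
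\end{proof}

\subsection{Markov Chains}

For a measurable $g$ with $|g|\le w$, we write
\[
\bar g=g-\mu(g),\qquad S_N=\sum_{i\le N}\bar g(X_i),\qquad Z_j=\eta_j(\bar g),
\]
the last when the cycles are defined. By \textbf{R2}, $\E Z_j=0$.

\begin{proof}[Proof of Theorem \ref{iff}]
We prove (i)$\Rightarrow$(iii)$\Rightarrow$(iv)$\Rightarrow$(v)$\Rightarrow$(i), and then that these conditions imply (ii). The functionals in (iii) satisfy \textbf{D1} and \textbf{D4} with $\omega(t)=Ct$, so (ii) implies (iii).

\step{FIRST} (i)$\Rightarrow$(iii). Hypotheses \textbf{X1} and \textbf{X2} hold. By Theorem \ref{general}, we only need tightness of the linear term. It follows from
\[
\E S_N^2=N\mu(\bar g^2)+2\sum_{k=1}^{N-1}\E\big[\bar g(X_k)\,\Gamma_{k,N}(g)\big]\le CN\big(\mu(w^2)+\mu(wH)\big).
\]

\step{SECOND} (iii)$\Rightarrow$(iv). The choice $h(x,y)=g(x)$ gives the tightness in (iv). In particular $\mu_N(F)\to\mu(F)$ in probability for every measurable $F$, and hence almost surely by Birkhoff's theorem. Consequently,
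\begin{equation}\label{visit}
\mu(F)>0\quad\Longrightarrow\quad\PP_{\delta_x}(X_i\in F\text{ infinitely often})=1\ \text{ for $\mu$-almost every }x .
\end{equation}

Suppose that the law of $(X_1,X_{1+k})$ is singular with respect to $\mu\otimes\mu$ for every $k\ge1$. Then a single $\mu\otimes\mu$-null set carries all these laws. If $h$ is its indicator, then $U(\mu)=0$ while $U(\mu_N)\ge(N-1)/(2N)$ almost surely. This contradicts (iii).

So there are $k\ge1$, a measurable function $u\ge0$ and a set $F_0$ with $\mu(F_0)>0$ such that
\[
P^k(x,dy)\ge u(x,y)\,\mu(dy)\quad\text{and}\quad\int u(x,y)\,\mu(dy)>0\qquad\text{for }x\in F_0 .
\]
By \eqref{visit}, from each $x\in F_0$ the chain reaches every set of positive $\mu$-measure with positive probability. The set of points from which $F_0$ is almost surely visited infinitely often is absorbing, and it has full measure by \eqref{visit}. On this set the chain is $\mu$-irreducible. Finally, an irreducible chain with an invariant probability measure is recurrent, and is Harris recurrent on an absorbing set of full measure \cite[Proposition 10.1.1 and Theorem 9.1.5]{MT}.

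\step{THIRD} (iv)$\Rightarrow$(v). The argument is in the spirit of \cite{Chen,BLL}. We give it because our chain may be periodic. Under $\PP_\mu$, the Borel--Cantelli lemma gives $\max_{i\le N}|\bar g(X_i)|=o(\sqrt N)$ almost surely. So $S_{T_0+N}-S_{T_0}-S_N=o(\sqrt N)$, and $S_N/\sqrt N$ is tight under $\PP_\pi$ as well.

Given $\epsilon\in(0,\frac12)$, choose $L$ such that $\{|S_N|>L\sqrt N\}$ has probability at most $\epsilon$ under both $\PP_\mu$ and $\PP_\pi$, for all $N$. Let $J$ be the first $j$ with $|S_{T_j-p+1}|>3L\sqrt N$. By \textbf{R1}, given $\{J=j,\,T_j=t\}$ with $t\le N$, we have $|S_N-S_t|\le L\sqrt N$ with probability at least $\frac12$. If moreover $p\max_{i\le N}|\bar g(X_i)|\le L\sqrt N$, this forces $|S_N|>L\sqrt N$. Thus
\[
\PP_\mu(J<\infty,\ T_J\le N)\le2\epsilon+o(1).
\]
Take $N=\lceil2cn\rceil$, for which $\PP_\mu(T_n\le N)\to1$. We conclude that $S_{T_n}/\sqrt n$ is tight, and hence so is $n^{-1/2}\sum_{j\le n}Z_j$.

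Write $Z_j=Z_j'+Z_j''$, where $Z_j''$ is the contribution of the last $p-1$ points of the cycle. The $Z''_j$ are one-dependent, and they are square integrable because $(Z_j'')^2\le p\,\eta_j(\bar g^2)$. So $n^{-1/2}\sum_{j\le n}(Z_j''-\E Z_j'')$ is tight. Since $\E Z_j=0$, the same is true of $n^{-1/2}\sum_{j\le n}(Z_j'-\E Z_j')$.

The $Z'_j$ are i.i.d., and for i.i.d.\ variables such tightness implies a finite variance. To see this, symmetrize. Truncating symmetric summands at any level at most doubles the tail probabilities of their sum, so the central limit theorem bounds the truncated variances uniformly in the level.

Thus $Z_1\in L^2$ for every $g$. The choice $g=1_A$, together with \textbf{R3}, gives $\tau_1\in L^2$. The choice $g=w$ then gives $\eta_1(w)\in L^2$.

\step{FOURTH} (v)$\Rightarrow$(i). We first show that
\begin{equation}\label{wald}
|\E_\pi S_n|\le C\qquad\text{for all $n$ and all $|g|\le w$.}
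\end{equation}
Let $J=\min\{j\ge1:T_j-T_0\ge n\}$, so that $J\le n$. By \textbf{R1}, $\eta_j$ is independent of $T_{j-1}-T_0$, and hence of $\{J\ge j\}$. Therefore $\E\sum_{j\le J}Z_j=0$. This sum differs from $S_{T_0+n}-S_{T_0}$ by at most $\eta_J(|\bar g|)$. Moreover,
\[
\E\eta_J(|\bar g|)=\sum_{t=0}^{n-1}\sum_{j\ge1}\PP(T_{j-1}-T_0=t)\,\E\big[\eta_1(|\bar g|)1_{\{\tau_1\ge n-t\}}\big]\le\E\big[\tau_1\eta_1(|\bar g|)\big]\le C\,\E[\eta_1(w)^2].
\]
This proves \eqref{wald}.

Enlarge the probability space by an integer coordinate $\kappa$, and define a probability measure $\mathbb Q$ by
\[
\mathbb Q(F\times\{k\})=c^{-1}\,\PP\big(F\cap\{T_0<k\le T_1\}\big).
\]
By \textbf{R2}, under $\mathbb Q$ the sequence $(X_{\kappa+i})_{i\ge0}$ is the stationary chain. Hence
\[
\sum_{i=1}^nP^i\bar g(X_\kappa)=\E_{\mathbb Q}\Big(\sum_{i=1}^n\bar g(X_{\kappa+i})\,\Big|\,X_\kappa\Big).
\]
The terms with $\kappa+i\le T_2$ have a sum bounded in absolute value by $C(\eta_1(w)+\eta_2(w))$. Since $T_1\le T_2-p$, \textbf{R1} shows that under $\mathbb Q$ the process after $T_2$ has law $\PP_\pi$ and is independent of $(\kappa,X_\kappa,T_2)$. By \eqref{wald}, the remaining terms contribute at most $C$ to the conditional expectation.

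For measures that integrate $w$, the norm $\|\cdot\|_w$ is a supremum over a fixed countable family of functions $g$. Taking the supremum over this family and over $n$, and using $\eta_1(w)\geq1$, we obtain
\[
H(X_\kappa)\le C\,\E_{\mathbb Q}\big(\eta_1(w)+\eta_2(w)\,|\,X_\kappa\big)\qquad\mathbb Q\text{-almost surely.}
\]
Consequently,
\[
\mu(wH)\le C\,\E_{\mathbb Q}\big[w(X_\kappa)(\eta_1(w)+\eta_2(w))\big]=\frac Cc\,\E\big[\eta_1(w)(\eta_1(w)+\eta_2(w))\big]<\infty .
\]

\step{FIFTH} (i) and (v) imply (ii). By Theorem \ref{general}, it suffices to prove the linear central limit theorem. We recall the classical argument, which applies to every initial law carried by the Harris set.

Let $J_N=\max\{j:T_j\le N\}$ for $N\geq T_0$, and let $n_N=\lfloor N/c\rfloor$. The $\tau_j$ are i.i.d.\ and square integrable, so $J_N/n_N\to1$ almost surely and $J_N-n_N=O_\PP(\sqrt N)$. By (v), $\eta_j(w)=o(\sqrt j)$ almost surely. Hence, almost surely,
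\begin{equation}\label{edge}
N\mu_N=\sum_{j\le J_N}\eta_j+\zeta^N,\qquad\text{with}\quad\zeta^N\geq0\quad\text{and}\quad\zeta^N(w^2)\le\zeta^N(w)^2=o(N).
\end{equation}
Apply Kolmogorov's inequality separately to the even and to the odd indices. This gives $S_N=\sum_{j\le n_N}Z_j+o_\PP(\sqrt N)$. The central limit theorem for stationary one-dependent square integrable sequences then yields
\begin{equation}\label{linear}
\sqrt N(\mu_N-\mu)(g)\overset{d}{\Longrightarrow}\mathcal N\big(0,s^2(g)\big).
\end{equation}
This completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{markov}]
The preceding proof shows that $\E[\eta_1(w)^2]<\infty$, and that \eqref{edge} and \eqref{linear} hold for every initial law. It is therefore enough to find $b_N$, with the stated properties, such that $R(\mu_N)=b_N+o_\PP(N^{-1/2})$.

\step{FIRST} We apply Proposition \ref{conc} to the cycles. Its assumptions (1) and (2) hold by stationarity and \textbf{R2}. By the strong law of large numbers, $\frac1n\sum_{j\le n}\eta_j(\varphi)\to c\mu(\varphi)$ almost surely whenever $|\varphi|\le w^2$. So $M_n$ eventually lies in any given neighbourhood of $\mu$. By \eqref{move} and \eqref{edge}, almost surely,
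\begin{equation}\label{close1}
\|\mu_N-M_{J_N}\|_w=o(N^{-1/2}),\qquad\|\mu_N-M_{J_N}\|_{w^2}\to0,
\end{equation}
\begin{equation}\label{close2}
\|M_{n'}-M_n\|_{w^2}\to0\qquad\text{as }n\to\infty\text{ and }n'/n\to1 .
\end{equation}
Under $\PP_\mu$, Lemma \ref{lln}(c) gives $G(\mu_N,x)\to0$ in probability. Take $N=\lceil cn\rceil$. Then \eqref{close1}, \eqref{close2} and \textbf{D2} give $G(M_n,x)\to0$ in probability, so (3) holds.

We obtain constants $r_n$ with $R(M_n)=r_n+o_\PP(n^{-1/2})$. This statement concerns only the law of the cycles, so it holds for every initial law. Set $b_N=r_{n_N}$.

\step{SECOND} We pass from $n=n_N$ to the random index $J_N$. Fix $L,\delta>0$ and let $n^\pm=n\pm\lceil L\sqrt n\rceil$. By \eqref{close2} and \eqref{freeze}, with probability tending to $1$,
\[
\sqrt n\max_{n^-\le k\le n^+}|R(M_k)-R(M_{n^-})|\le\frac{\sqrt n}{n^-}\sum_{n^-<j\le n^+}\eta_j\big(|G(M_{n^--1},\cdot)|+e_\delta\big).
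\]
The cycles in this sum are independent of $M_{n^--1}$. The expectation of the right-hand side is therefore
\[
\frac{c\sqrt n\,(n^+-n^-)}{n^-}\int\big(\E|G(M_{n^--1},x)|+e_\delta(x)\big)\,\mu(dx)\ \longrightarrow\ 2cL\,\mu(e_\delta).
\]
As $\delta$ is arbitrary, the left-hand side tends to $0$ in probability for each $L$. Since $J_N-n_N=O_\PP(\sqrt N)$, we get $R(M_{J_N})-R(M_{n_N})=o_\PP(N^{-1/2})$. The Lipschitz property of $R$ and \eqref{close1} now give
\[
R(\mu_N)=b_N+o_\PP(N^{-1/2}).
\]

\step{THIRD} Since $b_N$ is deterministic and does not depend on the initial law, we may estimate it under $\PP_\mu$. Lemma \ref{lln}(b) gives $b_N\to0$. Under \textbf{D4}, Theorem \ref{general} gives $|b_N|\le C\omega(1/N)+o(N^{-1/2})$. Truncating $b_N$ at $\pm C\omega(1/N)$ changes it by $o(N^{-1/2})$ only, which proves the last assertion.
\end{proof}

\subsection{Independent Non-Equidistributed Random Variables}

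\begin{proof}[Proof of Theorem \ref{indep}]
Here \textbf{X2} holds trivially. Apply Proposition \ref{conc} with $\eta_j=\delta_{X_j}$ and $c=1$. Its three assumptions follow from \eqref{ui}, \textbf{X1} and Lemma \ref{lln} respectively. With $b_N=r_N-R(\bar\nu_N)$, we obtain
\[
U(\mu_N)-U(\bar\nu_N)-(\mu_N-\bar\nu_N)(f)=R(\mu_N)-R(\bar\nu_N)=b_N+o_\PP(N^{-1/2}).
\]
Lemma \ref{lln}(b) gives $b_N\to0$. Under \textbf{D3}, the bound on $b_N$ follows from Theorem \ref{general}, as in the last step above.

Under the additional assumptions, $\|\bar\nu_N-\mu\|_{w^2}=O(N^{-1/2})$. Since $G(\mu,\cdot)=0$, \eqref{ftc} and \textbf{D2} give
\[
|R(\bar\nu_N)|\le\|\bar\nu_N-\mu\|_{w^2}\;\theta\big(\|\bar\nu_N-\mu\|_{w^2}\big)=o(N^{-1/2}).
\]
This proves \eqref{expansion}. Moreover $\sqrt N(\bar\nu_N-\mu)(f)\to\sigma(f)$.

The variance of $\sqrt N(\mu_N-\bar\nu_N)(f)$ is $\bar\nu_N(f^2)-\frac1N\sum_{j\le N}\nu_j(f)^2$, which tends to $\mu(f^2)-v$. Lindeberg's condition follows from $|f(X_j)-\nu_j(f)|\le Ca_j$ and \eqref{ui}. Lindeberg's theorem and Slutsky's lemma give the stated limit.
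\end{proof}

\end{document}
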